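\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,lmodern}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\Fp}{\overline{F}_{\pi}}
\newcommand{\Fm}{\overline{F}_{\mu}}
\newcommand{\ol}{\overline}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathds{1}}

\begin{document}
\title{The exact error of Lévy Langevin Monte Carlo\\ with dominating noise}
\author{Claude}
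\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lévy Langevin Monte Carlo samples from a density on the half-line by running a stochastic differential equation driven by a compound Poisson process of rate one. With probability $e^{-t}$ no jump has occurred by time $t$, so no drift can give a total variation error below $e^{-t}$. We prove that this bound is attained exactly, at every time, if the process starts at the origin and the jump distribution stochastically dominates the target. The error then depends neither on the modes nor on the regularity of the target, and $e^{-t}$ also bounds the relative error on every tail. Domination is necessary for the latter bound, and it is necessary for the identity to hold on all targets below a given tail. The identity persists for rotation invariant targets in every dimension. On the half-line we further obtain explicit bounds for arbitrary initial values and for noise that dominates only up to a constant, with an exponential rate that cannot be improved.
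\end{abstract}

\noindent
{\em AMS 2020 Subject Classifications:} primary: 60J25, 60H10, 60E15; secondary: 65C05, 60K25

\noindent
{\em Keywords:} Heavy tails, Lévy Langevin Monte Carlo, Mixing time, Stochastic order, Storage process, Total variation distance

\section{Introduction}

Anyone who runs a Markov chain Monte Carlo method has to decide when to stop it. An ergodic theorem rarely settles this. Its constants usually depend on features of the target, such as the depth of the valleys between its modes, that the user does not know.

We study this problem for \emph{Lévy Langevin Monte Carlo} (LLMC), introduced by Oechsler \cite{Oe} and extended to heavy-tailed targets by Behme and Lütke Schwienhorst \cite{BLS}. Let $\bpi(\dd x)=\pi(x)\dd x$ be a target distribution on $(0,\infty)$, and let $L$ be a compound Poisson process with rate $1$ whose jump distribution $\mu$ on $(0,\infty)$ has tail function $\Fm$. The method simulates the stochastic differential equation (SDE)
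\begin{equation}\label{sde}
\dd X_t=\phi(X_t)\dd t+\dd L_t,\qquad \phi(x)=-\frac{\Fm\ast\pi(x)}{\pi(x)}\one_{(0,\infty)}(x).
\end{equation}
By \cite[Thm.~2.2]{BLS}, under regularity assumptions the law of $X_t$ approaches $\bpi$ exponentially fast when $\mu$ is heavy enough. The rate and the prefactor are not specified. In the simulations of \cite{BLS}, a single running time is used for four targets with quite different modes and tails.

There is an obvious limit to the speed of any such method. On the event that $L$ has not jumped by time $t$, the position $X_t$ is deterministic. As $\bpi$ has no atoms,
\begin{equation}\label{limit}
\dTV\big(\PP^x(X_t\in\cdot),\bpi\big):=\sup_B|\PP^x(X_t\in B)-\bpi(B)|\ge e^{-t}.
\end{equation}
This holds for every drift, even one that depends on time, on the past of the path and on the horizon $t$. We ask how close LLMC can come to \eqref{limit}, and what one must know about the target in order to choose the noise accordingly.

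The answer is that a tail bound suffices, and that nothing at all is lost:
\[
\Fm\ge\Fp\quad\Longrightarrow\quad \dTV\big(\PP^0(X_t\in\cdot),\bpi\big)=e^{-t}\quad\text{for all }t\ge0 .
\]
For $\mu=\bpi$ this is evident, because the first jump from the origin is already a sample from the target. In general the first jump lands too high, and $\mu$ may be discrete while $\pi$ is rough and has many modes. Nevertheless, we show that no subset of $(0,\infty)$ ever receives more than its target mass.

\subsection{Relation to literature}

The convergence results for \eqref{sde} in \cite{Oe,BLS} rest on Foster--Lyapunov criteria, as do those for samplers with stable noise in \cite{HMW,ZZ}. Such criteria control the return to a compact set. What happens inside that set enters through a minorisation constant, which depends on the target.

The solution of \eqref{sde} is a storage process with release rate $-\phi$, and the formula for $\phi$ is the stationary equation of that theory solved for the release rate, see \cite{HR,BRT}. The most general rate results we know of are those of Brešar, Mijatović and Sandrić \cite{BMS}. They give conditions for subgeometric, geometric and uniform ergodicity in terms of the behaviour of the coefficients at infinity, under irreducibility and aperiodicity hypotheses. They do not identify the exponential rate or the error at a fixed time.

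The use of stochastic monotonicity to obtain sharp rates is due to Lund, Meyn and Tweedie \cite{LMT}. Their bounds involve the time needed to reach the minimal state, which is infinite for \eqref{sde}. Roberts and Tweedie \cite{RT} replace that state by a minorisation condition. The closest result to ours is by Bardet, Christen, Guillin, Malrieu and Zitt \cite[Sec.~5.2]{BCGMZ}, see also \cite[Thm.~2.2]{Ma}. For a linear drift and exponential jumps, hence for a Gamma target, they find the optimal exponential rate by an explicit coupling, and they point out the obstruction behind \eqref{limit}. Our identity sharpens their bound even in that model (Example \ref{ex gamma}), and it applies to every positive density.

Two of our tools are classical. One is the forward equation in its level crossing form. The other is the inverse of the stochastic flow, which gives the dual process of Siegmund \cite{Si}, here a risk process, cf.\ \cite{AP}. The step from stochastic order to total variation comes from comparing the forward with the backward equation. It requires neither a minorisation nor a density for the jumps.

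\subsection{Outline of this paper}

Section \ref{main} contains the assumptions, the results and some examples. We treat the start at the origin in Section \ref{sec origin}, other initial values and lighter noise in Section \ref{sec general}, and multivariate targets in Section \ref{sec multi}. All proofs are in Section \ref{proofs}, where the central step is Lemma \ref{density}. Section \ref{outlook} lists what remains open.

\section{Main results}\label{main}

We work on $[0,\infty)$. The origin is a rest point of the drift in \eqref{sde}, so a process started there waits for the first jump. We write $(P_t)_{t\ge0}$ for the transition semigroup, so that $\delta_xP_t=\PP^x(X_t\in\cdot)$. The distribution functions of $\bpi$ and $\mu$ are $F_\pi=1-\Fp$ and $F_\mu=1-\Fm$.

For a finite signed measure $\sigma$ on $[0,\infty)$ and a measurable $h\ge0$ we set
\[
\ol\sigma(y):=\sigma((y,\infty)),\quad y\ge0,\qquad\qquad \|\sigma\|_h:=\int h\dd|\sigma| .
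\]
Thus $\|\nu-\nu'\|_1=2\dTV(\nu,\nu')$ for probability measures $\nu,\nu'$. We write $\nu\preceq\nu'$ if $\ol\nu\le\ol{\nu'}$. Finally, $\cM$ is the class of nondecreasing functions $h:[0,\infty)\to[0,\infty)$ with $\bpi(h):=\int h\dd\bpi<\infty$.

\subsection{Assumptions}\label{assumptions}

A \emph{target} is a probability measure with a measurable density $\pi:(0,\infty)\to(0,\infty)$. The jump distribution $\mu$ is any probability measure on $(0,\infty)$. No further regularity is assumed.

Let $Z\sim\bpi$ and $\xi\sim\mu$ be independent. The numerator of the drift is
\[
J(y):=\Fm\ast\pi(y)=\PP(Z\le y<Z+\xi)=\PP(Z+\xi>y)-\Fp(y).
\]
It is continuous and strictly positive on $(0,\infty)$, and
\begin{equation}\label{Jbounds}
F_\pi\Fm\le J\le F_\pi .
\end{equation}
The measure
\begin{equation}\label{m}
m(\dd y):=\frac{\dd y}{|\phi(y)|}=\frac{\bpi(\dd y)}{J(y)}
\end{equation}
gives the time that the drift needs to cross an interval. It is locally finite on $(0,\infty)$, has no atoms and charges every open interval. Since $J\le F_\pi$, it has infinite mass near $0$. Separation of variables shows that the absolutely continuous solution $u_t(x)$ of $\dot u=\phi(u)$, $u_0=x$, is determined by
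\begin{equation}\label{flow}
m\big((u_t(x),x)\big)=t,\quad 0<u_t(x)\le x,\quad\text{for }x>0,\qquad u_t(0)=0 .
\end{equation}
The process $X$ follows this flow between the jumps of $L$. Under the assumptions of \cite{BLS} it is the process studied there. The target is always invariant, see Lemma \ref{invariance}.

\subsection{Sampling from the origin}\label{sec origin}

Our main hypothesis is $\bpi\preceq\mu$, that is,
\begin{equation}\label{D}
\Fm(y)\ge\Fp(y)\quad\text{for all }y\ge0. \tag{D}
\end{equation}

\begin{theorem}[Exact error]\label{exact}
Assume \eqref{D}, and let $t\ge0$. Then
\begin{equation}\label{below}
\PP^0(X_t\in B)\le\bpi(B)\quad\text{for all Borel sets }B\subseteq(0,\infty),
\end{equation}
and
\begin{equation}\label{identity}
\dTV(\delta_0P_t,\bpi)=e^{-t}.
\end{equation}
Moreover,
\begin{equation}\label{hnorm}
\|\delta_0P_t-\bpi\|_h\le e^{-t}\big(h(0)+\bpi(h)\big)\quad\text{for all }h\in\cM .
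\end{equation}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item In view of \eqref{limit}, under \eqref{D} the LLMC drift is optimal among all drifts, for all horizons at once.
\item Taking $h=\one_{(y,\infty)}$ gives
\[
1-e^{-t}\le\frac{\PP^0(X_t>y)}{\Fp(y)}\le1\quad\text{for all }y\ge0 .
\]
With \eqref{below} it follows that, for $t>0$, the law of $X_t$ given $X_t>y$ is within total variation distance $e^{-t}$ of the law of $Z$ given $Z>y$, however large $y$ is. This is the kind of accuracy that the logarithmic plots in \cite{BLS} examine.
\item Two càdlàg Markov processes with the same semigroup can be coupled so that, for each $t$, the probability that they differ somewhere on $[t,\infty)$ equals the total variation distance of their laws at time $t$, see \cite{SS}. Apply this to $X$ under $\PP^0$ and a stationary copy. By \eqref{identity} the coupling time is standard exponential. It cannot precede the first jump of $X$, which has the same law, so the two times are equal. In this coupling, \emph{the sampler agrees with a stationary process from its first jump on}.
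\end{enumerate}
\end{remark}

The next result shows that \eqref{D} is the right hypothesis for a user who knows only a tail bound, and that a failure of \eqref{D} far out in the tail costs little in total variation.

\begin{theorem}[Necessity and stability]\label{converse}\leavevmode
\begin{enumerate}
\item If \eqref{hnorm} holds for all $t\ge0$, then \eqref{D} holds.
\item Fix $\mu$ and a target $\bpi_0$. The identity \eqref{identity} holds for all $t\geq 0$ and all targets $\bpi\preceq\bpi_0$ if and only if $\bpi_0\preceq\mu$.
\item Suppose only that $\Fm\ge\Fp$ on $[0,q)$ for some $q>0$, and set $\eta:=\Fp(q)$. Then for all $t\ge0$
\[
e^{-t}\le\dTV(\delta_0P_t,\bpi)\le e^{-t}+\eta+\frac{\eta}{1-\eta}\ln\frac1\eta .
\]
\end{enumerate}
\end{theorem}

\begin{example}[A moment bound suffices]
If $\EE Z^p\le s^p$ for some $p,s>0$, then by Markov's inequality the Pareto tail $\Fm(y)=\min\{1,(s/y)^p\}$ satisfies \eqref{D}. The same noise works, for $s$ large enough, whenever $\Fp(y)=O(y^{-p})$. With $p=1$ this covers all four targets simulated in \cite{BLS}. For this noise, the start at the origin and the running time $T=15$ used there, the error is $e^{-15}<3.1\cdot10^{-7}$ in each case. Hence $30\,000$ independent runs are jointly within distance $0.01$ of an exact sample of that size.
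\end{example}

\begin{example}[Gamma targets]\label{ex gamma}
Let $\pi(x)=x^{a-1}e^{-x}/\Gamma(a)$ and $\Fm(y)=e^{-y}$. Then $\phi(x)=-x/a$, and \eqref{D} holds exactly when $a\le1$. The estimate of \cite{BCGMZ}, as stated in \cite[Thm.~2.2]{Ma}, reads
\[
\dTV(\delta_0P_t,\bpi)\le e^{-t}+\frac{a^2}{1-a}\big(e^{-t}-e^{-t/a}\big),\qquad a<1,
\]
and tends to $(1+t)e^{-t}$ as $a\uparrow1$. Theorem \ref{exact} removes the second term.
\end{example}

\subsection{Arbitrary initial values and lighter noise}\label{sec general}

We now allow the noise to dominate only up to a constant $c\in(0,1]$:
\begin{equation}\label{Dc}
\Fm(y)\ge c\,\Fp(y)\quad\text{for all }y\ge0. \tag{D$_c$}
\end{equation}
Such a constant exists if and only if $\Fp=O(\Fm)$ at infinity.

\begin{theorem}[Arbitrary initial values]\label{general}
Assume \eqref{Dc}.
\begin{enumerate}
\item For all $x,t\ge0$ and $h\in\cM$,
\begin{equation}\label{generalbound}
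\|\delta_xP_t-\bpi\|_h\le\Big(\frac{30}{c}+12t\Big)\frac{e^{-ct}}{\Fp(x)}\,\bpi(h).
\end{equation}
\item If $c=1$ and $\mu\ne\bpi$, then for every $x\ge0$ there is a finite constant $C=C(x,\bpi,\mu)$ such that
\[
\|\delta_xP_t-\bpi\|_h\le Ce^{-t}\bpi(h)\quad\text{for all }t\ge0,\ h\in\cM .
\]
\item Suppose that $\bpi$ is subexponential and that $\Fm(y)/\Fp(y)\to c$ as $y\to\infty$. Then
\[
\lim_{t\to\infty}\frac1t\ln\dTV(\delta_0P_t,\bpi)=-c .
\]
Moreover, with $t_x:=c^{-1}\ln(1/\Fp(x))$,
\[
\lim_{x\to\infty}\dTV(\delta_xP_{\theta t_x},\bpi)=
\begin{cases}1,&0<\theta<1,\\ 0,&\theta>1.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $h=1$, the target enters \eqref{generalbound} only through $c$ and the quantile of the initial value. By the third statement, neither the rate nor the power of $\Fp(x)$ can be improved in general. By the second statement and \eqref{limit}, a dominating noise $\mu\neq\bpi$ gives an error of exact order $e^{-t}$ from every initial value.

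In contrast to \cite[Thm.~2.2]{BLS}, we need no pointwise bound on $\pi$, and $h$ need not be $\mu$-integrable. On the other hand, our prefactor involves $1/\Fp(x)$ where theirs involves $h(x)$. Condition \eqref{Dc} holds in the regularly varying, Weibull, lognormal and log-Pareto examples of \cite{BLS}, but we do not claim that it follows from their hypotheses in general.
\end{remark}

\begin{example}[The scale of the noise]
Let $\Fp(y)=(1+y)^{-\alpha}$ and $\Fm(y)=(1+y/s)^{-\alpha}$ with $\alpha,s>0$. For $s\ge1$ condition \eqref{D} holds. For $s<1$ the ratio $\Fm/\Fp$ decreases to $s^\alpha$. The exponential rate from the origin is therefore exactly $\min\{1,s^\alpha\}$. So noise with the right tail index can still be arbitrarily slow, and in this family the rate saturates precisely where domination begins.
\end{example}

\subsection{Rotation invariant targets}\label{sec multi}

Let $d\ge1$, and let $Z\sim\bpi$ and $\xi\sim\mu$ be independent random vectors in $\RR^d$. Suppose that $\bpi$ has a density $\pi:\RR^d\setminus\{0\}\to(0,\infty)$ which depends only on $|x|$. Let $\omega_d$ be the surface area of the unit sphere, and set
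\begin{equation}\label{driftd}
J(r):=\PP(|Z+\xi|>r)-\PP(|Z|>r),\qquad
\phi(x):=-\frac{J(|x|)}{\omega_d|x|^{d}\pi(x)}\,x,\qquad\phi(0):=0 .
\end{equation}

\begin{theorem}[Exact error in every dimension]\label{multi}
Suppose that the density of $\mu$ is a nonincreasing function of $|x|$, and that $\PP(|\xi|>r)\ge\PP(|Z|>r)$ for all $r\geq 0$. Let $X$ solve $\dd X_t=\phi(X_t)\dd t+\dd L_t$ with the drift \eqref{driftd}, where $L$ is compound Poisson with rate $1$ and jump distribution $\mu$. Then $\bpi$ is invariant, $\PP^0(X_t\in B)\le\bpi(B)$ for all Borel sets $B\subseteq\RR^d\setminus\{0\}$, and
\[
\dTV\big(\PP^0(X_t\in\cdot),\bpi\big)=e^{-t},\qquad t\ge0 .
\]
\end{theorem}

No unimodality is required of the target. It may, for instance, be concentrated near several distant spheres.

\begin{example}[Student targets]
For $\alpha>0$, the density proportional to $(1+|x|^2)^{-(d+\alpha)/2}$ is that of a standard Gaussian vector divided by the square root of an independent $\chi^2_\alpha$ variable. The norm of this vector decreases stochastically in $\alpha$. Thus Cauchy jumps, which correspond to $\alpha=1$, give the error $e^{-t}$ for all these targets with $\alpha\ge1$, in every dimension.
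\end{example}

\section{Auxiliary results and proofs}\label{proofs}

Monotonicity gives inequalities between tail functions, whereas \eqref{below} is an inequality between densities. To connect the two, we express the density of $X_t$ through two tail functions. One belongs to the process with an additional jump at time $t$, the other to the process with an additional jump at time $0$.

In order to cover Theorem \ref{multi} by the same argument, we allow a general jump kernel in Sections \ref{sec inv} and \ref{sec dens}.

\begin{condition}[Monotone jumps]\label{kernel}
The measure $\bpi$ is a target, and $K$ is a Markov kernel on $[0,\infty)$ of the form $Kf(x)=\EE f(\psi(x,\xi))$, with $\psi$ continuous in $x$. The kernel preserves nondecreasing functions, and $K(x,\{0\})=0$ for all $x$. The function $J:=\ol{\bpi K}-\Fp$ is continuous and strictly positive on $(0,\infty)$.
\end{condition}

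Under this condition we put $\mu:=\delta_0K$. We still have $J\le F_\pi$, and we define $m=\bpi/J$ and $u_t$ as in \eqref{m} and \eqref{flow}. The process $X$ follows $u_t$ and jumps according to $K$ at rate $1$. The SDE \eqref{sde} is the case $\psi(x,\xi)=x+\xi$.

\subsection{Monotonicity and invariance}\label{sec inv}

The map $u_t(x)$ is jointly continuous and strictly increasing in $x$. Write $U_tf:=f\circ u_t$. Conditioning on the first and on the last jump gives
\begin{equation}\label{duhamel}
P_t=e^{-t}U_t+\int_0^te^{-s}U_sKP_{t-s}\dd s=e^{-t}U_t+\int_0^te^{-s}P_{t-s}KU_s\dd s .
\end{equation}
Conditioning on all jump times shows that $P_t$ is a mixture of products of the operators $U_s$ and $K$. Hence it preserves bounded continuous functions, nondecreasing functions and the order $\preceq$.

For $y>0$ let $v_t(y):=\sup\{x:u_t(x)\le y\}\in[y,\infty]$ be the backward flow. All tail functions, as well as $J$, are given the value $0$ at $\infty$. Then
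\begin{equation}\label{backflow}
\ol{\sigma U_t}(y)=\ol\sigma(v_t(y)),\qquad
\bpi\big((y,v_t(y))\big)=\int_y^{v_t(y)}J\dd m=\int_0^tJ(v_s(y))\dd s .
\end{equation}

Under additional assumptions the following lemma is contained in \cite{Oe,BLS}. We give a direct proof that does not need them.

\begin{lemma}[Invariance]\label{invariance}
Under Condition \ref{kernel}, $\bpi P_t=\bpi$ for all $t\ge0$.
\end{lemma}
\begin{proof}
By \eqref{backflow}, the function $s\mapsto e^{-s}\Fp(v_s(y))$ is absolutely continuous with derivative
\[
-e^{-s}(\Fp+J)(v_s(y))=-e^{-s}\,\ol{\bpi KU_s}(y).
\]
Integration yields $\bpi=e^{-t}\bpi U_t+\int_0^te^{-s}\bpi KU_s\dd s$. We subtract this from the last expression in \eqref{duhamel}, applied to $\bpi$, and obtain
\[
\bpi P_t-\bpi=\int_0^te^{-s}(\bpi P_{t-s}-\bpi)KU_s\dd s .
\]
Thus $M:=\sup_{s\le t}\dTV(\bpi P_s,\bpi)$ satisfies $M\le(1-e^{-t})M$, and so $M=0$.
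\end{proof}

We will repeatedly use that, for a finite positive measure $\nu$ on $(0,\infty)$,
\begin{equation}\label{layer}
\ol\nu\le C\Fp\quad\Longrightarrow\quad\nu(h)\le C\bpi(h)\ \text{ for all }h\in\cM .
\end{equation}
Indeed, the level sets $\{h>s\}$ are half-lines, and the hypothesis extends to closed half-lines because $\Fp$ is continuous.

\subsection{The transition density and the exact error}\label{sec dens}

Let $k$ be bounded and continuous. By \eqref{duhamel} we have $\|P_sk-U_sk\|_\infty\le2s\|k\|_\infty$. By dominated convergence, $U_rKU_{r'}k(x)\to Kk(x)$ as $r,r'\downarrow0$. Inserting both facts into the first identity of \eqref{duhamel} shows that
\begin{equation}\label{smalltime}
\frac{P_sk-U_sk}{s}\to Kk-k\quad\text{boundedly and pointwise as }s\downarrow0 .
\end{equation}

We call $(g,f)$ a \emph{test pair} if $g\ge0$ is continuous with compact support in $(0,\infty)$ and $f(x)=\int_0^xg\dd m$. Then $f$ is bounded, continuous and nondecreasing. By Fubini's theorem,
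\begin{equation}\label{fubini}
\sigma(f)=\int g\,\ol\sigma\dd m
\end{equation}
for every finite signed measure $\sigma$. From \eqref{flow} we get $f-U_sf=\int_0^sU_rg\dd r$. With \eqref{smalltime} it follows that $(P_sf-f)/s\to Kf-f-g$ boundedly and pointwise. Integrating against $\sigma P_t$ and using $P_tP_s=P_sP_t$, we obtain the forward equation
\begin{equation}\label{forward}
\lim_{s\downarrow0}\frac{\sigma(P_sk-k)}{s}=\int g\,\big(\ol{\sigma P_tK}-\ol{\sigma P_t}\big)\dd m-\sigma P_t(g),\qquad k:=P_tf .
\end{equation}

\begin{lemma}[Transition density]\label{density}
Under Condition \ref{kernel}, for all $x,t\ge0$,
\begin{equation}\label{commutator}
\delta_xP_t\ \ge\ \big(\ol{\delta_xP_tK}-\ol{\delta_xKP_t}\big)\,m\quad\text{on }(0,\infty),
\end{equation}
in the sense of Radon measures. For $x=0$ equality holds.
\end{lemma}
\begin{proof}
Let $(g,f)$ be a test pair and $k=P_tf$. This function is bounded, continuous and nondecreasing. Hence $U_sk(x)\le k(x)$, with equality for $x=0$. By \eqref{smalltime} and \eqref{fubini},
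\[
\lim_{s\downarrow0}\frac{P_sk(x)-k(x)}{s}\le Kk(x)-k(x)=\int g\,\big(\ol{\delta_xKP_t}-\ol{\delta_xP_t}\big)\dd m,
\]
again with equality for $x=0$. Comparison with \eqref{forward} for $\sigma=\delta_x$ gives
\[
\delta_xP_t(g)\ge\int g\,\big(\ol{\delta_xP_tK}-\ol{\delta_xKP_t}\big)\dd m,
\]
with equality for $x=0$. As $g$ was arbitrary, the claim follows.
\end{proof}

The target has a representation of the same kind, namely $\bpi=(\ol{\bpi K}-\Fp)\,m$. Set
\[
A_t:=\ol{(\mu-\bpi)P_t},\qquad R_t:=\ol{(\bpi-\delta_0)P_tK}.
\]
Since $\delta_0\preceq\bpi$, we always have $R_t\ge0$. Subtracting \eqref{commutator} with $x=0$ from the representation of $\bpi$, and using Lemma \ref{invariance}, we arrive at
\begin{equation}\label{rho}
\rho_t:=(\bpi-\delta_0P_t)\big|_{(0,\infty)}=(A_t+R_t)\,m .
\end{equation}
For general $x$ we use in addition that $\delta_0P_tK\preceq\delta_xP_tK$, and find
\begin{equation}\label{rhox}
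\bpi-\delta_xP_t\le\big(\ol{(\delta_xK-\bpi)P_t}+R_t\big)\,m\quad\text{on }(0,\infty).
\end{equation}

\begin{proof}[Proof of Theorem \ref{exact}]
We use only Condition \ref{kernel} and $\bpi\preceq\mu$. Monotonicity gives $A_t\ge0$. Hence $\rho_t\ge0$ by \eqref{rho}, which is \eqref{below}. Under $\PP^0$ we have $X_t=0$ if and only if no jump has occurred. Therefore
\[
\delta_0P_t-\bpi=e^{-t}\delta_0-\rho_t
\]
is the Jordan decomposition, and \eqref{identity} follows. The first identity in \eqref{duhamel} gives
\begin{equation}\label{first}
\ol{\delta_0P_t}=\int_0^te^{-(t-s)}\,\ol{\mu P_s}\dd s .
\end{equation}
Since $\bpi=\bpi P_s\preceq\mu P_s$, the right-hand side is at least $(1-e^{-t})\Fp$. Thus $\ol{\rho_t}\le e^{-t}\Fp$, and \eqref{hnorm} follows from \eqref{layer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{multi}]
Fix a unit vector $e_1$ and let $K(r,\cdot)$ be the law of $|re_1+\xi|$. We verify Condition \ref{kernel} for this kernel, with the law of $|Z|$ as the target. By rotation invariance, $|x+\xi|$ has law $K(|x|,\cdot)$, so the function $J$ of Condition \ref{kernel} is the one in \eqref{driftd}. As $\xi$ has a density, $J$ is continuous and $K(r,\{0\})=0$.

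Anderson's theorem \cite{An} states that if $\xi$ has a symmetric density with convex superlevel sets, and $C$ is symmetric and convex, then $r\mapsto\PP(re_1+\xi\in C)$ is nonincreasing on $[0,\infty)$. Applied to centred balls, it shows that $K$ preserves nondecreasing functions. It also gives, for $r>0$ and all $x\in\RR^d$,
\[
\PP(|x+\xi|\le r)\le\PP(|\xi|\le r)\le\PP(|Z|\le r).
\]
The left-hand side tends to $0$ as $|x|\to\infty$, while the right-hand side is positive. Since $Z$ is unbounded, integration against $\bpi(\dd x)$ yields $J(r)>0$.

The density of $|Z|$ is $\omega_dr^{d-1}\pi(re_1)$. Hence the flow of \eqref{driftd} sends $x\ne0$ to $u_t(|x|)x/|x|$, and $|X|$ is the process associated with $K$. Lemma \ref{invariance} and the proof of Theorem \ref{exact} apply to $|X|$. If $X_0=0$ or $X_0\sim\bpi$, then the law of $X_t$ is invariant under orthogonal maps. It is therefore the mixture of the uniform distributions on spheres with respect to the law of $|X_t|$. The same holds for $Z$, so all statements carry over from $|X|$ to $X$.
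\end{proof}

\subsection{The inverse flow, necessity and stability}

From now on we return to \eqref{sde}. Let $\Phi_t(x)$ be the solution at time $t$ with initial value $x$, all solutions being driven by the same $L$. As a composition of translations and maps $u_s$, the random map $\Phi_t$ is continuous and strictly increasing, and $\Phi_t\ge u_t$. For bounded Borel functions $a$ on $[0,\infty)$ define the positive linear operators
\[
Q_ta(y):=\EE\big[a(\Phi_t^{-1}(y));\,y\in\Phi_t([0,\infty))\big],\qquad
a\ast\mu(y):=\EE[a(y-\xi);\,\xi\le y].
\]

\begin{lemma}[Inverse flow]\label{inverse}\leavevmode
\begin{enumerate}
\item If $\sigma([0,\infty))=0$, then $\ol{\sigma P_t}=Q_t\ol\sigma$ and $\ol{\sigma K}=\ol\sigma\ast\mu$.
\item For a test pair $(g,f)$ and bounded Borel $a$, we have $\int a\dd(P_tf)=\int g\,Q_ta\dd m$, where the left-hand side is a Stieltjes integral.
\item We have $Q_tF_\pi\le F_\pi$ and $\int_0^\infty Q_t\Fm\dd t\le1$.
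\item Under \eqref{Dc}, $Q_t\Fp\le e^{-ct}\Fp$, and $R_t\le e^{-ct}J/(cF_\pi)$ on $(0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $y$ is in the range of $\Phi_t$, then $\{x:\Phi_t(x)>y\}=(\Phi_t^{-1}(y),\infty)$. Otherwise this set is empty or equal to $[0,\infty)$, and $\sigma$ gives it mass zero. Now take expectations. The same argument applies to the map $x\mapsto x+\xi$.

2. The Stieltjes measure of $f\circ\Phi_t$ is the image under $\Phi_t^{-1}$ of the restriction of $g\,m$ to the range of $\Phi_t$. Its expectation is the Stieltjes measure of $P_tf$.

3. By invariance, $F_\pi(y)=\EE\,\bpi(\{x:\Phi_t(x)\le y\})\ge Q_tF_\pi(y)$. By \eqref{first}, the function $t\mapsto\ol{\delta_0P_t}(y)$ is absolutely continuous, and for almost all $t$
\begin{equation}\label{derivative}
\partial_t\,\ol{\delta_0P_t}(y)=\ol{(\mu-\delta_0)P_t}(y)=Q_t\Fm(y).
\end{equation}
Integrating over $t$ proves the second claim.

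4. By the first statement, $Q_t\Fp=\Fp-\ol{\delta_0P_t}$. So \eqref{derivative} and \eqref{Dc} give $\partial_tQ_t\Fp\le-cQ_t\Fp$, whence $Q_t\Fp\le e^{-ct}\Fp$. Consequently,
\[
R_t(y)=(Q_t\Fp)\ast\mu(y)\le e^{-ct}\,\PP(\xi\le y<Z+\xi)=e^{-ct}\big(J+\Fp-\Fm\big)(y).
\]
By \eqref{Dc} and \eqref{Jbounds}, $\Fp-\Fm\le(c^{-1}-1)\Fm\le(c^{-1}-1)J/F_\pi$. Together with $J\le J/F_\pi$ this gives the bound on $R_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
1. Take $h=\one_{(y,\infty)}$ in \eqref{hnorm}. Since $X_t\le L_t$ under $\PP^0$,
\[
(1-e^{-t})\Fp(y)\le\PP^0(X_t>y)\le\PP(L_t>y)\le t\Fm(y)+t^2 .
\]
Divide by $t$ and let $t\downarrow0$.

2. Sufficiency follows from Theorem \ref{exact}. Conversely, suppose that $F_\mu(y_2)>F_{\pi_0}(y_2)$ for some $y_2>0$. Choose $y_1\in(0,y_2)$ and a number $\gamma$ with
\[
F_{\pi_0}(y_2)<\gamma<p:=\mu((y_1,y_2]).
\]
Next choose $t>0$ with $pe^{-t}>\gamma$, and then $0<\eta<\min\{1-\gamma,\,t(pe^{-t}-\gamma)\}$. Let $\bpi$ give the masses $\gamma$, $\eta$ and $1-\gamma-\eta$ to the intervals $(0,y_1]$, $(y_1,y_2]$ and $(y_2,\infty)$, and let it be proportional to $\bpi_0$ on each of them. As $\gamma>F_{\pi_0}(y_2)$, we have $F_\pi\ge F_{\pi_0}$ on all three intervals. Thus $\bpi\preceq\bpi_0$.

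Consider LLMC for this target and put $I:=(u_t(y_1),y_2]$. On $(0,y_1]$ we have $J\le F_\pi\le\gamma$, so \eqref{m} and \eqref{flow} give $\bpi(I)\le\gamma t+\eta$. If $L$ has exactly one jump in $[0,t]$, and its size lies in $(y_1,y_2]$, then $X_t\in I$ under $\PP^0$. Testing on the set $\{0\}\cup I$ shows that
\[
\dTV(\delta_0P_t,\bpi)\ge e^{-t}+pte^{-t}-\gamma t-\eta>e^{-t}.
\]

3. We have $\dTV(\delta_0P_t,\bpi)=e^{-t}+\rho_t^-((0,\infty))$, where $\rho_t^-$ is the negative part of $\rho_t$. The hypothesis implies $\Fp-\Fm\le\frac{\eta}{1-\eta}F_\pi$ on all of $[0,\infty)$. By Lemma \ref{inverse},
\[
-A_t=Q_t(\Fp-\Fm)\le\frac{\eta}{1-\eta}F_\pi .
\]
On $(0,q)$ we have $J\ge F_\pi\Fp$ by \eqref{Jbounds}. Hence \eqref{rho} and $R_t\ge0$ yield
\[
\rho_t^-((0,q))\le\frac{\eta}{1-\eta}\int_0^q\frac{\bpi(\dd y)}{\Fp(y)}=\frac{\eta}{1-\eta}\ln\frac1\eta .
\]
Finally, $\rho_t^-([q,\infty))\le\PP^0(X_t\ge q)\le\eta$, because $\delta_0P_t\preceq\bpi$.
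\end{proof}

\subsection{Convergence from arbitrary initial values}

In order to use \eqref{rhox} we have to control the process started from $x+\xi$. The tail of this initial law can be far heavier than that of the target, so Lemma \ref{inverse} does not apply to it directly. We compare it instead with the mass that the stationary process carries across a fixed level by its jumps.

Fix $x\ge0$ and let $z>x$ be given by $\Fp(z)=\Fp(x)/2$. Then
\begin{equation}\label{z}
\bpi((x,z])=\Fp(z),\qquad 1\le\kappa:=\frac{F_\pi(z)}{\Fp(z)}\le\frac{2}{\Fp(x)} .
\end{equation}
Define
\[
\sigma_z:=\bpi(\,\cdot\mid(z,\infty))-\bpi,\qquad b:=\ol{\sigma_z},\qquad
n(y):=\one_{(z,\infty)}(y)\frac{\PP(Z\le z,\,Z+\xi>y)}{\Fp(z)} .
\]
We have $b=F_\pi$ on $[0,z]$ and $b=\kappa\Fp$ on $(z,\infty)$, that is, $b=\min\{F_\pi,\kappa\Fp\}$.

\begin{lemma}[Jumps across a level]\label{across}
For all $t\ge0$ we have $Q_t(n-b)\,m\le\sigma_zP_t$ on $(0,\infty)$.
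\end{lemma}
\begin{proof}
Let $(g,f)$ be a test pair, $k=P_tf$, and let $\bpi_z$ be the restriction of $\bpi$ to $(0,z]$. By Fubini's theorem and \eqref{backflow},
\[
\frac{\bpi_z(k-U_sk)}{s}=\int_{(0,z)}\frac{\bpi\big((y,\min\{v_s(y),z\})\big)}{s}\dd k(y)\longrightarrow\int_{(0,z)}J\dd k
\]
as $s\downarrow0$, the integrand being bounded by $1$. By \eqref{smalltime},
\begin{align*}
\frac{\bpi_z(P_sk-U_sk)}{s}\longrightarrow\bpi_z(Kk-k)&=\int\PP(Z\le z,\,Z\le y<Z+\xi)\dd k(y)\\
&=\int_{(0,z)}J\dd k+\Fp(z)\int n\dd k .
\end{align*}
Now $\sigma_z=(F_\pi(z)\bpi-\bpi_z)/\Fp(z)$, and $\bpi$ is invariant. Taking the difference of the two limits and using the second statement of Lemma \ref{inverse}, we get
\[
\lim_{s\downarrow0}\frac{\sigma_z(P_sk-k)}{s}=-\int n\dd k=-\int g\,Q_tn\dd m .
\]
We compare this with \eqref{forward}. As $\ol{\sigma_zP_t}=Q_tb$,
\[
\sigma_zP_t(g)=\int g\,\big(Q_tn-Q_tb+\ol{\sigma_zP_tK}\big)\dd m .
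\]
The last term in the bracket is nonnegative, since $\bpi\preceq\bpi(\,\cdot\mid(z,\infty))$ and $P_tK$ preserves the order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Let $\Delta:=(\bpi-\delta_xP_t)^+$, which is a measure on $(0,\infty)$ with $\Delta\le\bpi$. Put $\varepsilon:=\kappa e^{-ct}$. By Lemma \ref{inverse},
\begin{equation}\label{Qb}
\ol{\sigma_zP_t}=Q_tb\le\min\{F_\pi,\varepsilon\Fp\}.
\end{equation}
Since $\delta_x\preceq\bpi+\sigma_z$, it follows from \eqref{Qb} and \eqref{layer} that $\delta_xP_t(h)\le(1+\varepsilon)\bpi(h)$ for $h\in\cM$. As $|\delta_xP_t-\bpi|=2\Delta+\delta_xP_t-\bpi$, we conclude that
\begin{equation}\label{reduction}
\|\delta_xP_t-\bpi\|_h\le2\Delta(h)+\varepsilon\,\bpi(h).
\end{equation}
By \eqref{layer}, for the first two statements it remains to bound $\ol\Delta/\Fp$.

\smallskip
1. We claim that $\ol{\delta_xK}-\Fp\le b+n$. For $y\le z$ the left-hand side is at most $F_\pi(y)=b(y)$. For $y>z$ we restrict the probability in the definition of $n$ to the event $Z\in(x,z]$, and \eqref{z} gives $n(y)\ge\PP(x+\xi>y)$. This proves the claim. From \eqref{rhox}, the bound $\Delta\le\bpi$ and Lemma \ref{across} we now obtain
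\[
\Delta\le Q_t(b+n)\,m+\min\Big\{1,\frac{R_t}{J}\Big\}\bpi
\le\sigma_zP_t+\Big(\frac{2Q_tb}{J}+\min\Big\{1,\frac{R_t}{J}\Big\}\Big)\bpi .
\]
Let $w(r):=\min\{1+\varepsilon,\varepsilon/r\}$ for $r\in(0,1)$. Note that $\min\{1/(1-r),\varepsilon/r\}\le w(r)$. Since $J\ge cF_\pi\Fp$, the bound \eqref{Qb} gives $Q_tb/J\le w(F_\pi)/c$. The last statement of Lemma \ref{inverse} and $\varepsilon\ge e^{-ct}$ give $\min\{1,R_t/J\}\le w(F_\pi)/c$ as well. Hence
\[
\Delta\le\sigma_zP_t+\frac3c\,w(F_\pi)\,\bpi .
\]
The function $w$ is nonincreasing, so
\[
\int_y^\infty w(F_\pi)\dd\bpi=\int_{F_\pi(y)}^1w(r)\dd r\le\Fp(y)\int_0^1w(r)\dd r .
\]
Moreover $\int_0^1w(r)\dd r=\varepsilon\big(1+\ln(1+1/\varepsilon)\big)\le\varepsilon(2+ct)$, because $1/\varepsilon\le e^{ct}$. With \eqref{Qb} this yields $\ol\Delta\le(1+6/c+3t)\,\varepsilon\Fp$. By \eqref{reduction},
\[
\|\delta_xP_t-\bpi\|_h\le\Big(3+\frac{12}{c}+6t\Big)\kappa e^{-ct}\bpi(h),
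\]
and \eqref{generalbound} follows from \eqref{z} and $c\le1$.

\smallskip
2. Let $c=1$ and put $a(y):=\PP(\xi\le y<x+\xi)$. Then $\ol{\delta_xK}-\Fp=A_0+a$, so \eqref{rhox} and \eqref{rho} give
\[
\Delta\le\rho_t+(Q_ta)\,m .
\]
For $y\le z$ we have $a(y)\le F_\mu(y)\le F_\pi(y)$. For $y>z$, by \eqref{D} and \eqref{z},
\[
n(y)=\kappa\Fm(y)+\frac{\PP(Z\le z,\,\xi\le y<Z+\xi)}{\Fp(z)}\ge b(y)+a(y).
\]
Together, $a\le n-b+2F_\pi\one_{[0,z]}$, and Lemma \ref{across} implies
\begin{equation}\label{Delta2}
\Delta\le\rho_t+\sigma_zP_t+2\,Q_t(F_\pi\one_{[0,z]})\,m .
\end{equation}

To bound the last term, we compare $F_\pi\one_{[0,z]}$ with $V:=\int_0^\infty A_s\dd s$. Since $0\le A_s\le Q_s\Fm$, Lemma \ref{inverse} gives $0\le V\le1$. Apply the last expression in \eqref{duhamel} to $\mu-\bpi$, take tail functions and integrate over $t$. For $y>0$ this gives
\begin{equation}\label{V}
V(y)=\int_0^\infty e^{-s}(A_0+V\ast\mu)(v_s(y))\dd s
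=\int_y^\infty e^{-m((y,r))}(A_0+V\ast\mu)(r)\,m(\dd r),
\end{equation}
where the first integrand is zero when $v_s(y)=\infty$.

The function $A_0=\Fm-\Fp$ is right-continuous, nonnegative and, as $\mu\neq\bpi$, not identically zero. It is therefore positive on an open interval, and \eqref{V} shows that $V>0$ on some interval $(0,\beta)$. By \eqref{D}, the support of $\mu$ contains a point $p>z$. Then $V\ast\mu>0$ on $(p,p+\beta)$, and \eqref{V} gives $V(z)>0$.

For $0<y\le z$, the bound $J\ge F_\pi\Fp$ implies $m((y,z))\le\ln(\kappa/F_\pi(y))$. Using \eqref{V} once more,
\[
V(y)\ge e^{-m((y,z))}V(z)\ge\frac{V(z)}{\kappa}F_\pi(y).
\]
Thus $F_\pi\one_{[0,z]}\le\kappa V/V(z)$. Since $Q_tA_s=A_{t+s}$, and $A_s\,m\le\rho_s$ by \eqref{rho},
\[
Q_t(F_\pi\one_{[0,z]})\,m\le\frac{\kappa}{V(z)}\int_t^\infty\rho_s\dd s .
\]
In the proof of Theorem \ref{exact} we saw that $\ol{\rho_s}\le e^{-s}\Fp$. So \eqref{Delta2} and \eqref{Qb} give
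\[
\ol\Delta\le\Big(1+\kappa+\frac{2\kappa}{V(z)}\Big)e^{-t}\Fp,
\]
and \eqref{reduction} completes the proof of the second statement.

\smallskip
3. We use the following standard fact, see \cite[Ch.~3]{FKZ}: if $\bpi$ is subexponential and $\Fm/\Fp\to c$, then $\PP(Z+\xi>y)/\Fp(y)\to1+c$. Hence $J/\Fp\to c$, and therefore
\begin{equation}\label{travel}
m((1,x))=\int_1^x\frac{\dd\bpi}{J}\sim\frac1c\ln\frac1{\Fp(x)}=t_x,\qquad x\to\infty .
\end{equation}
In particular $v_t(1)$ is finite, and $\ln\Fp(v_t(1))\sim-ct$ as $t\to\infty$. Take $Z\sim\bpi$ independent of $L$. Using $\Phi_t(Z)\sim\bpi$, $\Phi_t\ge u_t$ and $\delta_0P_t\preceq\bpi$, we obtain
\begin{align*}
\dTV(\delta_0P_t,\bpi)&\ge\PP\big(\Phi_t(0)\le1<\Phi_t(Z)\big)\\
&\ge\PP(\Phi_t(0)\le1)\,\PP(u_t(Z)>1)\ge F_\pi(1)\,\Fp(v_t(1)).
\end{align*}
Together with \eqref{generalbound}, this identifies the rate.

For $\theta>1$, the bound \eqref{generalbound} with $h=1$ and $t=\theta t_x$ equals $(30/c+12\theta t_x)\Fp(x)^{\theta-1}$, which tends to $0$. For $\theta<1$, \eqref{flow} and \eqref{travel} show that $u_{\theta t_x}(x)\to\infty$. Since $X_t\ge u_t(x)$ under $\PP^x$,
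\[
\dTV(\delta_xP_{\theta t_x},\bpi)\ge F_\pi(u_{\theta t_x}(x))\to1 . \qedhere
\]
\end{proof}

\section{Conclusion and outlook}\label{outlook}

The results give a simple rule for running LLMC. Choose a jump distribution whose tail lies above that of the target, start at the origin, and stop at time $\ln(1/\varepsilon)$. The total variation error is then exactly $\varepsilon$, the relative error of every tail probability is at most $\varepsilon$, and the expected number of jumps is $\ln(1/\varepsilon)$. At the same jump rate, no other noise, drift or deterministic initial value gives a smaller total variation error.

All statements concern the continuous-time process with the exact drift. The shape of the target has disappeared from the mixing time, but it still determines the cost of evaluating $\phi$ and of following its flow, which is very fast wherever $\pi$ is small compared with $J$. We have not analysed this cost.

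Three questions remain. First, we have not characterised the noises for which \eqref{identity} holds for one fixed target. Theorem \ref{converse} answers this for classes of targets, and for the bound \eqref{hnorm}. Second, we do not know the best factor that can replace $30/c+12t$ in \eqref{generalbound} uniformly over all targets. Third, Lemma \ref{density} relies on the order of the half-line, and it would be interesting to know whether the error $e^{-t}$ can be attained for general multivariate targets.

\begin{thebibliography}{99}

\bibitem{An} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.

\bibitem{AP} S.~Asmussen and S.~Schock Petersen. Ruin probabilities expressed in terms of storage processes. \emph{Adv. Appl. Probab.} 20 (1988), 913--916.

\bibitem{BCGMZ} J.-B. Bardet, A.~Christen, A.~Guillin, F.~Malrieu and P.-A. Zitt. Total variation estimates for the TCP process. \emph{Electron. J. Probab.} 18 (2013). arXiv:1112.6298.

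\bibitem{BLS} A.~Behme and C.~Lütke Schwienhorst. Lévy Langevin Monte Carlo for sampling from heavy-tailed target distributions. arXiv:2507.10320, 2025.

\bibitem{BMS} M.~Brešar, A.~Mijatović and N.~Sandrić. Stability of storage processes with general release rates. arXiv:2511.14379, 2025.

\bibitem{BRT} P.~J. Brockwell, S.~I. Resnick and R.~L. Tweedie. Storage processes with general release rule and additive inputs. \emph{Adv. Appl. Probab.} 14 (1982), 392--433.

\bibitem{FKZ} S.~Foss, D.~Korshunov and S.~Zachary. \emph{An Introduction to Heavy-Tailed and Subexponential Distributions}. Second edition, Springer, 2013.

\bibitem{HR} J.~M. Harrison and S.~I. Resnick. The stationary distribution and first exit probabilities of a storage process with general release rule. \emph{Math. Oper. Res.} 1 (1976), 347--358.

\bibitem{HMW} L.-J. Huang, M.~B. Majka and J.~Wang. Approximation of heavy-tailed distributions via stable-driven SDEs. \emph{Bernoulli} 27 (2021).

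\bibitem{LMT} R.~B. Lund, S.~P. Meyn and R.~L. Tweedie. Computable exponential convergence rates for stochastically ordered Markov processes. \emph{Ann. Appl. Probab.} 6 (1996), 218--237.

\bibitem{Ma} F.~Malrieu. Some simple but challenging Markov processes. \emph{Ann. Fac. Sci. Toulouse Math.} 24 (2015). arXiv:1412.7516.

\bibitem{Oe} D.~Oechsler. Lévy Langevin Monte Carlo. \emph{Stat. Comput.} 34 (2024). arXiv:2303.07743.

\bibitem{RT} G.~O. Roberts and R.~L. Tweedie. Rates of convergence of stochastically monotone and continuous time Markov models. \emph{J. Appl. Probab.} 37 (2000), 359--373.

\bibitem{Si} D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.} 4 (1976), 914--924.

\bibitem{SS} M.~Yu. Sverchkov and S.~N. Smirnov. Maximal coupling of $D$-valued processes. \emph{Soviet Math. Dokl.} 41 (1990), 352--354.

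\bibitem{ZZ} X.~Zhang and X.~Zhang. Ergodicity of supercritical SDEs driven by $\alpha$-stable processes and heavy-tailed sampling. \emph{Bernoulli} 29 (2023).

\end{thebibliography}

\end{document}
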